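\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Sharp bounds for the critical values and the local power of $L^2$-type tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests of $L^2$-type are usually compared through their local approximate Bahadur efficiency, which describes them only as the level tends to zero. We bound their efficiency at a fixed level $\alpha\le0.05$. The results cover every statistic whose limit under local alternatives is the squared norm of a shifted Gaussian element with covariance operator $\Sigma$. The standardized asymptotic critical value lies between those of the normal and $\chi^2_1$ distributions. For a given ratio of the squared shift to the Hilbert--Schmidt norm $\|\Sigma\|_2$, the test with one degree of freedom has the smallest limiting power, provided that its power is at least $0.5001$. In this range, the Pitman efficiency with respect to the two-sided likelihood ratio test is therefore at least the Bahadur efficiency times $\lambda_1/\|\Sigma\|_2$, where $\lambda_1$ is the largest eigenvalue. This bound is attained, and an explicit multiple of it is an upper bound. For the exponentiality tests of Cupari\'c, Milo\v sevi\'c and Obradovi\'c with tuning parameter $a\ge0.5$, the factor exceeds $0.989$.
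\end{abstract}

{\small\textbf{keywords:} goodness-of-fit; Pitman efficiency; Bahadur efficiency; Gaussian quadratic forms; V-statistics

\textbf{MSC(2010):} 62G10, 62G20, 60E15}

\section{Introduction}

Weighted $L^2$ distances are behind a large share of goodness-of-fit tests, from the Cram\'er--von Mises test to those based on integral transforms and characterizations. Under local alternatives, such statistics converge to $\|G+m\|^2$. Here $G$ is a centered Gaussian element with covariance operator $\Sigma$, and $m$ is a shift determined by the alternative.

The Pitman efficiency of such a test depends on the level, the power, the whole spectrum of $\Sigma$ and the direction of $m$. Its usual substitute is the local approximate Bahadur efficiency, which involves only $\|m\|$ and the largest eigenvalue (see e.g. \cite{nikitin}, \cite{cmo2}, \cite{mmo}). In this way Cupari\'c, Milo\v sevi\'c and Obradovi\'c \cite{cmo} found their exponentiality tests, built on the Puri--Rubin characterization, to be highly efficient. The link between such figures and sample sizes is the theorem of Wieand \cite{wieand} (see also \cite{gregory}, and \cite{bg} for a recent application). It concerns the limit $\alpha\to0$ and gives no bound at, say, $\alpha=0.05$.

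For a fixed level, the ratio $\|m\|^2/\|\Sigma\|_2$ is known to govern the power up to constants, as in minimax testing (see e.g. \cite{lm}, \cite{baraud}). It determines the limiting power when no eigenvalue dominates (see \cite{bs}). The sharp comparisons known to us concern the null distribution. Sz\'ekely and Bakirov \cite{sb} found the largest tail probability of a nonnegative Gaussian quadratic form with a given mean. For a given mean and variance, Shen, Panda and Vogelstein \cite{spv} compared the tail with those of the normal and $\chi_1^2$ laws, and proposed the latter for calibrating distance correlation. Their results cover sufficiently small levels and, for special spectra, levels up to $0.05$. Related comparisons in the far tails are given in \cite{hallman}.

Here we solve the extremal problem for both types of error, over all spectra and all directions of the shift. For $\alpha\le0.05$ and powers of at least $0.5001$, the worst case for both is one degree of freedom. For example, the asymptotic $5\%$ critical value always lies between $1.64$ and $2.01$ standard deviations above the mean. At this level, $\|m\|^2\ge7.85\|\Sigma\|_2$ guarantees a limiting power of $80\%$, while $\|m\|^2\le2.32\|\Sigma\|_2$ gives at most $50\%$. As a consequence, a Bahadur efficiency multiplied by a factor that does not depend on the alternative becomes a lower bound for the Pitman efficiency at a fixed level.

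Section \ref{s2} describes the class of statistics and bounds their critical values. Section \ref{s3} contains the power inequality, which is our main result. In Section \ref{s4} we derive the efficiency bounds and apply them to the tests from \cite{cmo} and to some classical tests.

\section{Test statistics}\label{s2}

Let $\mathcal H$ be a separable Hilbert space and $G$ a centered Gaussian element of $\mathcal H$. Its covariance operator $\Sigma\ne0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, and
\[
\tr\Sigma=\sum_k\lambda_k<\infty,\qquad \|\Sigma\|_2=\Big(\sum_k\lambda_k^2\Big)^{1/2}.
\]
The variable $\|G\|^2$ has mean $\tr\Sigma$ and variance $2\|\Sigma\|_2^2$, so neither quantity requires the eigenvalues. Throughout, $W,W_1,W_2,\dots$ are independent standard normal variables, with density $\phi$ and distribution function $\Phi$. For a level $\alpha$ we put
\[
z=\Phi^{-1}(1-\alpha/2),\qquad u=\Phi^{-1}(1-\alpha),
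\]
and we define $c_\alpha$ by $P(\|G\|^2>c_\alpha)=\alpha$.

Consider alternatives indexed by $\theta\ge0$, where $\theta=0$ corresponds to the null hypothesis. We say that a statistic $M_n$, whose large values are significant, is of \emph{$L^2$-type} if, for some $m\in\mathcal H$,
\begin{equation}\label{local}
nM_n\overset{d}{\to}\|G+\sqrt\kappa\,m\|^2\quad\text{under }\theta_n,\quad\text{whenever } n\theta_n^2\to\kappa\in[0,\infty).
\end{equation}
This is the standard behaviour of degenerate V-statistics with nonnegative definite kernels. Our leading example is the statistic from \cite{cmo},
\begin{equation}\label{Mna}
M_{n,a}=\int_0^\infty\Big(\frac1n\sum_ie^{-tX_i/\bar X}-\frac1{n^2}\sum_{i,j}e^{-t|X_i-X_j|/\bar X}\Big)^2e^{-at}dt,\qquad a>0.
\end{equation}

To bound $c_\alpha$ we study an extremal spectrum, as was done in \cite{sb} for a fixed mean. Fix $T>0$ and let $D=T^2-2$. For a nonzero $\bl\in[0,\infty)^N$, not necessarily ordered, with Euclidean norm $|\bl|$, put
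\[
s=\sum_k\lambda_k,\qquad c=s+T|\bl|,\qquad J(\bl)=P\Big(\sum_k\lambda_kW_k^2>c\Big).
\]
The function $J$ is continuous, symmetric and homogeneous of degree zero. Polar coordinates show that it is smooth on $(0,\infty)^N$. The signs of its second derivatives at a critical point turn out to be explicit.

\begin{lemma}\label{crit}
Let $\bl\in(0,\infty)^N$, $|\bl|=1$, be a critical point of $J$.
\begin{itemize}
\item[(i)] The coordinates of $\bl$ take at most two values. If there are two, then $D/(4T)$ lies strictly between them.
\item[(ii)] If $\lambda_k=\lambda_l$, $k\ne l$, then the second derivative of $J$ in the direction $\mathbf e_k-\mathbf e_l$ has the sign of $D-4T\lambda_k$.
\item[(iii)] If $\bl=(\xi,\zeta,\dots,\zeta)$, with $\nu\ge1$ copies of $\zeta$, then $\partial^2J/\partial\lambda_1^2$ has the sign of $D\Theta-4T$, where
\begin{equation}\label{Theta}
\Theta=\frac{1+T(\xi^3+\nu\zeta^3)}{\xi\zeta(T+s)}=\frac1{\xi\zeta s}+\frac{T\nu(\zeta-\xi)^2}{s(T+s)}.
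\end{equation}
\item[(iv)] If $D>0$, then appending a sufficiently small positive coordinate to $\bl$ strictly decreases $J$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q=\sum\lambda_kW_k^2$ and $\Pi(\bl,x)=P(Q>x)$, and denote partial derivatives by subscripts. Let $f$ be the density of $Q$, and $f_\eta$ the density of $Q+2\eta\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. Their Laplace transforms are $L(p)=\prod(1+2\lambda_kp)^{-1/2}$ and $L(p)/(1+2\eta p)$. Comparing transforms, we get for $x>0$
\begin{equation}\label{der}
\Pi_x=-f,\qquad \Pi_k=f_{\lambda_k},\qquad \Pi_{kx}=\frac{f-f_{\lambda_k}}{2\lambda_k},\qquad \Pi_{kk}=\frac32\,\partial_\eta f_\eta\big|_{\eta=\lambda_k},
\end{equation}
and $\Pi_{kl}=\Pi_{kk}/3$ if $\lambda_k=\lambda_l$, $k\ne l$. From now on everything is evaluated at $x=c$. Since $\partial c/\partial\lambda_k=1+T\lambda_k$, criticality means that
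\begin{equation}\label{stat}
f_{\lambda_k}=(1+T\lambda_k)f\quad\text{for all }k.
\end{equation}

(i) The transform of $xf_\eta(x)$ is
\[
\frac{L(p)}{1+2\eta p}\Big(\sum_k\frac{\lambda_k}{1+2\lambda_kp}+\frac{2\eta}{1+2\eta p}\Big).
\]
By partial fractions, the smooth function $q(\eta)=\eta f_\eta/f$ satisfies
\[
\frac{c\,q(\eta)}{\eta}=\sum_k\lambda_k\frac{q(\eta)-q(\lambda_k)}{\eta-\lambda_k}+2\eta q'(\eta).
\]
Write $q(\eta)=\eta+T\eta^2+\rho(\eta)$. By \eqref{stat}, $\rho$ vanishes at every $\lambda_k$. Using $c=s+T$ and $|\bl|=1$, we obtain
\begin{equation}\label{ode}
2\eta\rho'(\eta)+\Big(\sum_k\frac{\lambda_k}{\eta-\lambda_k}-\frac c\eta\Big)\rho(\eta)=\eta(D-4T\eta).
\end{equation}
With $\mu(\eta)=e^{c/(2\eta)}\prod_k|1-\lambda_k/\eta|^{1/2}$, this reads $2(\mu\rho)'=\mu\,(D-4T\eta)$. Hence $\mu\,(D-4T\eta)$ has zero integral between any two consecutive distinct coordinates, and (i) follows.

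(ii) Let $\lambda_k$ have multiplicity $r\ge1$. Letting $\eta\to\lambda_k$ in \eqref{ode} gives $(r+2)\rho'(\lambda_k)=D-4T\lambda_k$. By \eqref{der},
\begin{equation}\label{Pkk}
\frac{\Pi_{kk}}f=\frac32\Big(T+\frac{D-4T\lambda_k}{(r+2)\lambda_k}\Big).
\end{equation}
In the direction $\mathbf e_k-\mathbf e_l$, the first two derivatives of $c$ are $0$ and $2T$. So the second derivative of $J$ is
\[
\frac43\Pi_{kk}-2Tf=\frac{2f\,(D-4T\lambda_k)}{(r+2)\lambda_k}.
\]

(iii) By \eqref{der} and \eqref{stat}, $\Pi_{kx}=-Tf/2$. Differentiating Euler's identity $\sum\lambda_k\Pi_k+x\Pi_x=0$ in $x$ then gives
\begin{equation}\label{Pxx}
\Pi_{xx}=\frac f2\Big(T-\frac Dc\Big).
\end{equation}
Suppose that $\xi\ne\zeta$. By the chain rule,
\[
J_{11}=\Pi_{11}+2(1+T\xi)\Pi_{1x}+(1+T\xi)^2\Pi_{xx}-T(1-\xi^2)f.
\]
We insert \eqref{Pkk} with $r=1$ and \eqref{Pxx}, and then use $s-\xi=(1-\xi^2)/\zeta$. This gives
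\[
\frac{2J_{11}}f=D\Big(\frac1\xi+T\xi^2-\frac{(1+T\xi)^2}{T+s}\Big)-4T(1-\xi^2)=(1-\xi^2)(D\Theta-4T).
\]
The two forms of $\Theta$ agree because $s(\xi^3+\nu\zeta^3)=1+\nu\xi\zeta(\zeta-\xi)^2$.

If $\xi=\zeta$, the Hessian of $J$ is permutation invariant and annihilates $\bl$. Thus $J_{11}$ is a positive multiple of the derivative in (ii). Since $\Theta=1/\zeta$ in this case, the claim holds again.

(iv) Appending a coordinate $\eta$ gives
\[
J(\bl,\eta)=E\,\Pi\big(\bl,\;c-\eta(W^2-1)+T(\sqrt{1+\eta^2}-1)\big).
\]
The function $\Pi(\bl,\cdot)$ is bounded, and smooth near $c$. By Taylor's formula and \eqref{Pxx},
\[
J(\bl,\eta)-J(\bl)=\eta^2\Big(\Pi_{xx}-\frac{Tf}2\Big)+O(\eta^3)=-\frac{Df}{2c}\,\eta^2+O(\eta^3).\qedhere
\]
\end{proof}

\begin{theorem}\label{level}
For every $\Sigma\ne0$ and every $T>0$,
\begin{equation}\label{sup}
P\big(\|G\|^2>\tr\Sigma+T\|\Sigma\|_2\big)\le\sup_{d\in\mathbb N}P\big(\chi_d^2>d+T\sqrt d\big).
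\end{equation}
If $0<\alpha\le0.05$, then
\begin{equation}\label{cv}
\tr\Sigma+\sqrt2\,u\,\|\Sigma\|_2\;\le\;c_\alpha\;\le\;c^*_\alpha:=\tr\Sigma+(z^2-1)\|\Sigma\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
The distribution function of $\|G\|^2$ is continuous, and strictly increasing on $(0,\infty)$. By truncating the spectrum, it is enough to bound $J$ on the compact set $\{\bl\in[0,\infty)^N:|\bl|=1\}$. The positive coordinates of an extremal point form a critical point.

We use the function $j(x)=J(x,1,\dots,1)$, with $\nu$ ones. By symmetry and homogeneity, $j'(1)=0$, and every zero of $j'$ gives a critical point of $J$. At such a zero, $j''(x)$ has the sign of $D\Theta(x)-4T$, where $\Theta(x)$ is the value of \eqref{Theta} at the normalized vector.

\emph{The maximum.} Suppose that the positive coordinates of a maximizer take two values. By Lemma \ref{crit}(i) and (ii), $D>0$ and the smaller value occurs only once. So the maximizer corresponds to some $x_0<1$, and $D\Theta(x_0)\le4T$.

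As $x$ increases in $(0,1]$, both $\xi\zeta$ and $s$ increase, while $\zeta-\xi$ decreases. By the second form in \eqref{Theta}, $\Theta$ is strictly decreasing there. Hence $j''<0$ at every zero of $j'$ in $(x_0,1]$. In particular, $j(x)<j(1)\le j(x_0)$ for $x$ slightly below $1$. The minimum of $j$ on $[x_0,1]$ is therefore attained at an interior point. There $j'=0$ and $j''\ge0$, a contradiction.

Thus a maximizer has $d$ equal positive coordinates for some $d$, which proves \eqref{sup}.

Now let $T=z^2-1>2.84$. If $d\ge2$, Lemma \ref{crit}(ii) gives $\sqrt d\le4T/D<2$, so $d\le3$. Put $\beta_d(T)=P(\chi_d^2>d+T\sqrt d)$. The density $g_d$ of $\chi_d^2$ satisfies $-g_d'/g_d=\frac12(1-\frac{d-2}x)$. Integrating over the tail, we get for $T\ge2.84$
\[
-\beta_1'/\beta_1\le0.64,\qquad -\beta_2'/\beta_2\ge0.7,\qquad-\beta_3'/\beta_3\ge0.7.
\]
So $\beta_2/\beta_1$ and $\beta_3/\beta_1$ decrease, and it suffices to check that they are below one at $\alpha=0.05$. There $2+T\sqrt2>6.01$ and $3+T\sqrt3>7.91$, while the upper $5\%$ points of $\chi_2^2$ and $\chi_3^2$ are $5.991$ and $7.815$. Hence $J\le\beta_1(T)=\alpha$, which is the upper bound in \eqref{cv}.

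\emph{The minimum.} Let $T=\sqrt2\,u>2.3$, so that $D/(4T)>1/3$. By Lemma \ref{crit}(iv), all $N$ coordinates of a minimizer are positive. If they take two values, the larger one occurs only once, by (i) and (ii). The minimizer then corresponds to some $x_0>1$, with $\nu=N-1$.

We have $\xi\zeta(T+s)\le\xi(1-\xi^2)+(T+1)\nu^{-1/2}$, and
\[
1+\xi^3-3\xi(1-\xi^2)=(1+\xi)(1-2\xi)^2\ge0.
\]
The first form in \eqref{Theta} now gives $1/\Theta\le1/3+(T+1)\nu^{-1/2}$. For large $N$ this is less than $D/(4T)$, so $j''>0$ at every zero of $j'$. Then $j'$ cannot vanish at both $1$ and $x_0$.

Hence, for large $N$, the minimum equals $\beta_N(T)$. Any finite spectrum can be padded with zeros, so $J\ge\lim_N\beta_N(T)=\Phi(-u)=\alpha$.
\end{proof}

The upper bound in \eqref{cv} is attained when $\Sigma$ has rank one, and the lower one is approached by $\chi_d^2$ as $d\to\infty$. In particular, the calibration proposed in \cite{spv} is asymptotically valid for all spectra and all $\alpha\le0.05$. This range cannot be extended much: for $\alpha=0.06$ we have $\beta_2(z^2-1)>0.061$.

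\section{Power bounds}\label{s3}

For a finite measure $U$ on $[0,\lambda]$, $\lambda>0$, with total mass $|U|$, let $S_U$ be the nonnegative infinitely divisible variable with
\[
Ee^{-pS_U}=\exp\Big(-\int\frac p{1+2\eta p}\,U(d\eta)\Big).
\]
For $p\in\mathbb C\setminus(-\infty,0]$ put
\[
A(p)=\int\frac{U(d\eta)}{|1+2\eta p|^2},\qquad B(p)=|p|^2\int\frac{2\eta\,U(d\eta)}{|1+2\eta p|^2}.
\]
We call $U$ \emph{regular} if $U(d\eta)\ge\varepsilon\eta^{-1/2}d\eta$ on $(0,\lambda]$ for some $\varepsilon>0$. In that case, integration over $\eta\le1/|p|$ shows that $B(p)$ is at least a positive multiple of $|p|^{1/2}$ for large $|p|$. Since $|Ee^{-pS_U}|\le e^{-B(p)}$ for $\Re p\ge0$, the variable $S_U$ has a smooth density, and the inversion integrals below can be differentiated freely.

We invert Laplace transforms along the path of steepest descent. This classical device also underlies Zolotarev's representation of stable laws \cite{zol}.

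\begin{lemma}\label{path}
Let $U$ be regular and $U(\{0\})<c<|U|$. There is a curve $p(v)$, $v>v_0\ge0$, in the upper half-plane, on which $A=c$ and $B=v$, such that
\begin{equation}\label{inv}
\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{cp}\,Ee^{-pS_U}\,\Psi'(p)\,dp=\frac1\pi\int_{v_0}^\infty\Im\Psi(p(v))\,e^{-v}dv .
\end{equation}
This holds for every $\Psi$ that is holomorphic off $(-\infty,0]$ and real on $(0,\infty)$, with $\Psi$ and $\Psi'$ of at most polynomial growth at infinity.
\end{lemma}

\begin{proof}
The factor $e^{cp}Ee^{-pS_U}$ extends to the slit plane as $e^{-V(p)}$, where
\[
V(p)=\int\frac{p\,U(d\eta)}{1+2\eta p}-cp=p\,(A(p)-c)+B(p).
\]
On the positive axis, $A$ decreases from $|U|$ to $U(\{0\})$, so $A(r_0)=c$ for exactly one $r_0>0$. For fixed $r$, the function $A(re^{i\varphi})$ has a positive derivative in $\varphi\in(0,\pi)$. Its limit at $\varphi=\pi$ exceeds $|U|$ if $2\lambda r<1$, and is infinite otherwise, by regularity. So for $r>r_0$ there is a unique $\varphi(r)\in(0,\pi)$ with $A(re^{i\varphi(r)})=c$. It is smooth in $r$ and tends to $0$ as $r\downarrow r_0$.

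On this curve $V=B=:v(r)$ is positive and tends to infinity. Moreover,
\[
\Re(pV')=\partial_\varphi\Im V=\Im p\cdot\partial_\varphi A>0,\qquad pV'=\frac{v'(r)}{1/r+i\varphi'(r)}.
\]
Hence $v'(r)>0$, and we may use $v$ as the parameter.

By conjugate symmetry, the left side of \eqref{inv} is $\pi^{-1}\Im\int_1^{1+i\infty}e^{-V}\Psi'dp$. On the arc of $|p|=r$ that joins the line $\Re p=1$ to the curve, either $\Re p\le1$ and $A\le c$, or $\Re p\ge1$ and $A\ge c$. In both cases $\Re V\ge B-c$, so the integral over the arc tends to zero as $r\to\infty$. The segment from $1$ to $r_0$ contributes a real number. By Cauchy's theorem, the left side of \eqref{inv} equals $\pi^{-1}\int e^{-v}\,d\Im\Psi(p(v))$. It remains to integrate by parts, using $\Im\Psi(r_0)=0$.
\end{proof}

\begin{lemma}\label{lower}
Let $\|\Sigma\|_2=1$ and $m\in\mathcal H$. Put
\[
b=\|m\|,\qquad\lambda=\lambda_1,\qquad\tau=\sum_{k\ge2}\lambda_k,\qquad R=\sum_{k\ge2}\lambda_k(W_k^2-1).
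\]
If $1\le y\le b$, then
\begin{align}
P(\|G+m\|^2\le\tau+y^2)&\le\Phi(y-b),\label{one}\\
P(\|G+m\|^2\le\tau+y^2)&\le P\big((\sqrt\lambda\,W_1+b)^2+R\le y^2\big).\label{move}
\end{align}
\end{lemma}

\begin{proof}
Let $m_k$ be the coordinates of $m$ in an orthonormal eigenbasis of $\Sigma$, including a basis of its kernel. Let $U_1$ put mass $m_k^2$ at the corresponding eigenvalue. Let $U_2$ be the sum over $k\ge2$ of Lebesgue measures on $[0,\lambda_k]$. Then
\[
|U_1|=b^2,\qquad|U_2|=\tau,\qquad\int2\eta\,U_2(d\eta)=1-\lambda^2.
\]
Since $\frac12\log(1+2\lambda_kp)=\int_0^{\lambda_k}\frac{p\,d\eta}{1+2\eta p}$, a comparison of Laplace transforms gives
\[
\|G+m\|^2\overset d=\lambda W^2+S_{U_1+U_2},
\]
with independent summands. We add to $U_1+U_2$ the measure $U_\varepsilon=\varepsilon\eta^{-1/2}d\eta$ on $(0,\lambda]$, and let $\varepsilon\to0$ at the end. This is allowed, because the limiting distributions are continuous. So let $U=U_1+U_2+U_\varepsilon$ and $c=\tau+y^2<|U|$.

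Write $w=\sqrt{1+2\lambda p}$, $r=|p|$, $d_\eta=|1+2\eta p|$, and
\[
\gamma=\frac{|w|^2-1}{|w^2-1|}=\frac{d_\lambda-1}{2\lambda r}.
\]
The function $\eta\mapsto d_\eta$ is convex and $d_0=1$. Therefore
\begin{equation}\label{conv}
1-\frac1{d_\eta}\le\frac{2\eta r\gamma}{d_\eta},\qquad0\le\eta\le\lambda .
\end{equation}
On the curve of Lemma \ref{path} we have $A<|U|$, so $d_\eta>1$ for some $\eta$. Hence $\gamma>0$, that is, $|w|>1$ there.

\emph{Proof of \eqref{one}.} We may assume $c>U(\{0\})$, since otherwise the probability below is zero. Take $\Psi=\log\frac{w-1}{w+1}$. Then $\Psi'=1/(pw)$, and $\Im\Psi=\arccos\gamma$ in the upper half-plane. By \eqref{inv},
\begin{equation}\label{angle}
P(\lambda W^2+S_U\le c)=\frac1\pi\int_{v_0}^\infty\arccos\gamma\;e^{-v}dv.
\end{equation}
At a point of the curve, write $v=B=v_1+v_2$, where $v_1$ is the contribution of $U_1+U_\varepsilon$ and $v_2$ that of $U_2$. Let $x\ge0$ be given by $x^2=\int d_\eta^{-2}\,d(U_1+U_\varepsilon)$. By \eqref{conv} and Minkowski's inequality in $L^2(U_1+U_\varepsilon)$,
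\[
b\le x+\gamma\sqrt{2\lambda v_1}.
\]
From $A=c$, \eqref{conv} and the Cauchy--Schwarz inequality,
\begin{align*}
2y(x-y)\le x^2-y^2&=\int(1-d_\eta^{-2})\,dU_2\\
&\le2\int(1-d_\eta^{-1})\,dU_2\le2\gamma\sqrt{(1-\lambda^2)v_2}.
\end{align*}
Combining the two estimates and using $y\ge1$, we get
\[
b-y\le\gamma\sqrt{2v}\,\Big(\lambda+\frac{1-\lambda^2}{2y^2}\Big)^{1/2}\le\gamma\sqrt{2v}.
\]
Let $\mathcal E$ be standard exponential and $\vartheta$ an independent uniform variable on $(0,\pi)$. It follows that \eqref{angle} is at most $P(\sqrt{2\mathcal E}\cos\vartheta\ge b-y)$. Since $\sqrt{2\mathcal E}\cos\vartheta$ is standard normal, \eqref{one} is proved.

\emph{Proof of \eqref{move}.} Take $\Psi=(w+1/w)/(2\lambda^2)$. Then $\Psi'=p/w^3$, and on the curve
\[
\Im\Psi=\frac{\Im w}{2\lambda^2}\,(1-|w|^{-2})>0 .
\]
By \eqref{inv}, for any regular $U$ the density of $\lambda\chi_3^2+S_U$ is increasing on $(U(\{0\}),|U|)$. It vanishes to the left of this interval, so it is nondecreasing on $(-\infty,|U|)$.

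For $0\le t\le1$, let $U^t$ be obtained from $U$ by moving the fraction $t$ of $U_1$ to the point $\lambda$. Let $g_t$ be the density of $\lambda\chi_3^2+S_{U^t}$. We have
\[
\frac{\partial}{\partial t}\log Ee^{-pS_{U^t}}=\int\frac{2(\lambda-\eta)p^2}{(1+2\eta p)\,w^2}\,U_1(d\eta).
\]
Differentiation of the inversion integral gives
\[
\frac d{dt}P(\lambda W^2+S_{U^t}\le c)=\int2(\lambda-\eta)\,E g_t'(c-2\eta\mathcal E)\,U_1(d\eta).
\]
This is nonnegative, because $c<|U^t|$. Comparing $t=0$ with $t=1$, we obtain \eqref{move}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{power}
Let $0<\alpha\le0.05$, $\Sigma\neq0$, $m\in\mathcal H$ and $b=\|m\|/\|\Sigma\|_2^{1/2}$.
\begin{itemize}
\item[(a)] If $b\ge z$, then
\begin{equation}\label{main}
P(\|G+m\|^2>c_\alpha)\ge P(\|G+m\|^2>c_\alpha^*)\ge P(|W+b|>z).
\end{equation}
The last inequality is an equality if and only if $\Sigma$ has rank one and $m$ lies in its range.
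\item[(b)] If $b^2\le\sqrt2\,u$, then $P(\|G+m\|^2>c_\alpha)\le1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\|\Sigma\|_2=1$, and we use the notation of Lemma \ref{lower}.

(a) The first inequality follows from Theorem \ref{level}. Put
\[
x=b-z,\qquad x'=b+z,\qquad\Lambda(\sigma)=\Phi(-\sigma x)-\Phi(-\sigma x').
\]
We have $c_\alpha^*=\tau+y^2$, where $y^2=z^2-(1-\lambda)$, so $1\le y\le b$. We must compare $F=P(\|G+m\|^2\le\tau+y^2)$ with $\Lambda(1)$.

Let $h(t)=\phi(t)/\Phi(-t)$. We use the standard facts that $0<h'<1$, $h(t)>t$ and $0.79<h(0)<0.8$. They give $h(x)\le x+0.8$, and $h(x)\le h(\sigma x)\le\sigma h(x)$ for $\sigma\ge1$. Let $\omega=e^{-2bz}$. For $\sigma\ge1$, the monotonicity of $h$ gives
\begin{equation}\label{om1}
\frac{\Phi(-\sigma x')}{\Phi(-\sigma x)}\le\frac{\phi(\sigma x')}{\phi(\sigma x)}\le\omega.
\end{equation}
Since $2bz\ge7.68$ and $zx'\le2bz$, we also have
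\begin{equation}\label{om2}
\omega<0.0005,\qquad\frac{x'\omega}{1-\omega}\le\frac{0.004}z.
\end{equation}

\emph{Case 1: $\lambda\le0.99$.} Here $z-y\ge0.005/z$. By \eqref{one} and the log-concavity of $\Phi$,
\[
F\le\Phi(-x)\,e^{-h(x)(z-y)}\le\Phi(-x)\,e^{-0.0039/z}.
\]
By \eqref{om2}, $-\log(1-\omega)\le\omega/(1-\omega)<0.002/z$. So $F<(1-\omega)\Phi(-x)$, which is at most $\Lambda(1)$ by \eqref{om1}.

\emph{Case 2: $0.99<\lambda<1$.} Let $\sigma=\lambda^{-1/2}$ and $H(t)=P((\sqrt\lambda W+b)^2\le t)$, so that $H(z^2)=\Lambda(\sigma)$. Both $H$ and $\Lambda$ are Gaussian measures of the sections of a convex set. They are therefore log-concave, since marginals of log-concave functions are log-concave \cite{prekopa}. Put
\[
\ell=\frac{H'(z^2)}{H(z^2)}=\frac{\sigma}{2z}\cdot\frac{\phi(\sigma x)+\phi(\sigma x')}{\Lambda(\sigma)}.
\]
Then $H(t)\le H(z^2)e^{\ell(t-z^2)}$ for all real $t$. Also $Ee^{-\ell R}\le e^{\ell^2(1-\lambda^2)}$, because $t-\frac12\log(1+2t)\le t^2$ for $t\ge0$. By \eqref{move},
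\begin{equation}\label{c2}
F\le EH(y^2-R)\le\Lambda(\sigma)\exp\big((1-\lambda)(2\ell^2-\ell)\big).
\end{equation}
By \eqref{om1} and \eqref{om2}, $h(x)/(2z)\le\ell\le0.6\,h(x)/z$. Since $h(x)\le x+0.8$ and $z^2>3.84$, it follows that
\[
2\ell^2-\ell\le h(x)\,(0.2x-0.2/z).
\]
Next, $\Lambda'(1)=\phi(x)(x'\omega-x)$ and $(1-\lambda)/2\le\sigma-1\le1-\lambda$. Using \eqref{om1} and \eqref{om2} once more,
\[
\log\frac{\Lambda(\sigma)}{\Lambda(1)}\le(\sigma-1)\frac{\Lambda'(1)}{\Lambda(1)}\le(1-\lambda)\,h(x)\,(-0.5x+0.004/z).
\]
Inserting both estimates into \eqref{c2} gives $F<\Lambda(1)$.

\emph{Case 3: $\lambda=1$.} Now $\Sigma$ has rank one, and $\|G+m\|^2\overset d=(W+b_1)^2+b^2-b_1^2$ with $0\le b_1\le b$. Either $F=0$, or
\begin{equation}\label{rank1}
F=\Phi(b_1+z_1)-\Phi(b_1-z_1),\qquad z_1=(z^2-b^2+b_1^2)^{1/2}.
\end{equation}
The endpoints of $[b_1-z_1,b_1+z_1]$ have the same product $b^2-z^2\ge0$ as those of $[x,x']$, and $b_1+z_1\le x'$. So the first interval is contained in the second, with equality only if $b_1=b$. This completes the proof of (a).

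(b) By Theorem \ref{level}, $E\|G+m\|^2=\tr\Sigma+b^2\le c_\alpha$. The median of a convex function of a Gaussian vector does not exceed its mean \cite{kwapien}, and the claim follows.
\end{proof}

The condition $b\ge z$ is almost necessary. The derivative of \eqref{rank1} in $b_1$, at $b_1=b$, is negative when $b<z\tanh(bz)$, and then \eqref{main} fails for $b_1$ slightly below $b$. Thus, for $\alpha=0.05$, the inequality holds for all $b\ge1.96$ and has counterexamples for every $b\in(0,1.95]$.

A weaker statement is available at larger levels. For any $T>0$, the level of the critical value $\tr\Sigma+T\|\Sigma\|_2$ is bounded by \eqref{sup}. By \eqref{one}, its power is at least $\Phi(b-\sqrt{T+1})$ whenever $b^2\ge T+1$.

\section{Pitman efficiency at a fixed level}\label{s4}

Let $M_n$ satisfy \eqref{local} with $m\ne0$. For $\beta\in(\alpha,1)$, let $\kappa_M(\alpha,\beta)$ be the smallest $\kappa$ for which the limiting power $P(\|G+\sqrt\kappa\,m\|^2>c_\alpha)$ reaches $\beta$. For small $\theta$, this corresponds to the sample size $\kappa_M/\theta^2$.

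The reference test is any test whose limit in \eqref{local} is $(W+\sqrt{\kappa I})^2$, with $I>0$. Examples are the two-sided tests based on asymptotically normal statistics. For the two-sided likelihood ratio test (LRT) in a regular model, $I$ is the efficient Fisher information. Define $b_{\alpha,\beta}>0$ by $P(|W+b_{\alpha,\beta}|>z)=\beta$. The Pitman efficiency and the local approximate Bahadur efficiency of $M_n$ with respect to the reference test are
\[
e_P(\alpha,\beta)=\frac{b_{\alpha,\beta}^2}{I\,\kappa_M(\alpha,\beta)},\qquad e_B=\frac{\|m\|^2}{I\lambda_1}.
\]
The latter is the quantity computed in \cite{cmo}, where the limit in probability of the statistic is $\|m\|^2\theta^2+o(\theta^2)$ and $\lambda_1$ is written as $6\delta_1$. Finally, let
\[
\varrho=\lambda_1/\|\Sigma\|_2\in(0,1].
\]

\begin{theorem}\label{eff}
If $0<\alpha\le0.05$ and $0.5001\le\beta<1$, then
\begin{equation}\label{effb}
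\varrho\,e_B\le e_P(\alpha,\beta)\le\frac{b_{\alpha,\beta}^2}{\sqrt2\,u}\,\varrho\,e_B .
\end{equation}
The lower bound remains true if the test uses $c_\alpha^*$ in place of $c_\alpha$. It is attained when $\Sigma$ has rank one and $m$ lies in its range.
\end{theorem}

\begin{proof}
Since $P(|W+z|>z)=\frac12+\Phi(-2z)<0.5001$, we have $b_{\alpha,\beta}>z$. Theorem \ref{power}, applied to the shift $\sqrt\kappa\,m$, gives
\[
\sqrt2\,u\le\frac{\kappa_M(\alpha,\beta)\,\|m\|^2}{\|\Sigma\|_2}\le b_{\alpha,\beta}^2 ,
\]
which is \eqref{effb}. The other two claims follow from Theorem \ref{power}(a) in the same way.
\end{proof}

For $\alpha=0.05$, the constant on the right of \eqref{effb} is below $1.66$ at $\beta=0.5001$, and below $3.38$ at $\beta=0.8$. Since $\varrho=d^{-1/2}$ for $d$ equal eigenvalues, the upper bound shows that $e_B$ alone guarantees nothing at a fixed level. The product $\varrho\,e_B=\|m\|^2/(I\|\Sigma\|_2)$ bounds $e_P$ from both sides, and it can be computed without solving an eigenvalue problem.

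\subsection{Efficiencies of the exponentiality tests}

We return to the statistic \eqref{Mna}.

\begin{corollary}\label{expo}
Let $a\ge1/2$, and let the family of alternatives be differentiable in quadratic mean at the standard exponential distribution. Then $M_{n,a}$ satisfies \eqref{local}, and
\begin{equation}\label{rhoa}
\varrho\ge\big(1+(8\sqrt{2a}-1)^{-2}\big)^{-1/2}>0.989 .
\end{equation}
Consequently, if $m\ne0$, then $e_P(\alpha,\beta)>0.989\,e_B$ for all $\alpha\le0.05$ and $\beta\ge0.5001$.
\end{corollary}

\begin{proof}
Take $\mathcal H=L^2(e^{-at}dt)$. Under the null hypothesis the kernel
\[
\tfrac12(e^{-\gamma tx_1}+e^{-\gamma tx_2})-e^{-\gamma t|x_1-x_2|}
\]
has mean zero for every $\gamma>0$, and hence so does its derivative in $\gamma$. Its $j$th derivative is bounded by $2t^j(x_1+x_2)^j$. By Taylor's formula, replacing $\gamma=1/\bar X$ by $\gamma=1$ changes the V-statistic by $o_P(n^{-1/2})$ in $\mathcal H$, as in \cite{cmo}. The Hoeffding projection then gives
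\[
nM_{n,a}=\Big\|n^{-1/2}\sum_i\psi_{\cdot}(X_i)\Big\|^2+o_P(1),\qquad\psi_t(x)=e^{-tx}+\frac1{1+t}-2Ee^{-t|x-X_1|}.
\]
Le Cam's third lemma yields \eqref{local}, where $m(t)$ is the covariance of $\psi_t(X_1)$ with the score. Direct integration gives the kernel of $\Sigma$,
\[
K(s,t)=E\psi_s(X_1)\psi_t(X_1)=\frac{st\,k(s,t)}{3(1+s)(1+t)(2+s)(2+t)(1+s+t)},
\]
where $k(s,t)=4+4s+4t+3st$. Since $k(s,t)^2-k(s,s)k(t,t)=4(s-t)^2\ge0$,
\begin{equation}\label{corr}
1-\frac{K(s,t)^2}{K(s,s)K(t,t)}\le\Big(\frac{t-s}{1+s+t}\Big)^2\le\frac14\log^2\frac{t+1/2}{s+1/2}.
\end{equation}
The operator $\Sigma$ has the same nonzero eigenvalues as $\int\psi_t\otimes\psi_t\,e^{-at}dt$, acting on $L^2(e^{-x}dx)$. The Rayleigh quotient of the latter at $\psi_s$ gives, for every $s>0$,
\[
\lambda_1\ge\int_0^\infty\frac{K(s,t)^2}{K(s,s)}\,e^{-at}dt.
\]
Let $Y=\log(\mathsf T+1/2)$, where $\mathsf T$ has density $K(t,t)e^{-at}/\tr\Sigma$. Choose $s$ so that $\log(s+1/2)=EY$. By \eqref{corr},
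\[
1-\lambda_1/\tr\Sigma\le\tfrac14\operatorname{Var}Y .
\]
With $x=t+1/2=e^y$, the density of $Y$ at $y$ is proportional to
\[
\frac{t^2(2+3t)}{(1+t)^2(2+t)}\,e^{-at}.
\]
Minus the second derivative of its logarithm, with respect to $y$, equals
\[
x\Big(a+\frac1{t^2}+\frac1{(1+t)^2}+\frac3{2(2+t)^2}-\frac3{2(2+3t)^2}\Big)\ge ax+\frac2x\ge2\sqrt{2a}.
\]
By the Brascamp--Lieb inequality \cite{bl}, the variance is at most the reciprocal of this lower bound. Thus $1-\lambda_1/\tr\Sigma\le1/(8\sqrt{2a})$. Now \eqref{rhoa} follows from $\|\Sigma\|_2^2\le\lambda_1^2+(\tr\Sigma-\lambda_1)^2$.
\end{proof}

Table \ref{t1} gives the bound \eqref{rhoa} for the tuning parameters used in \cite{cmo}. Each local efficiency considered there, multiplied by the corresponding entry, is a lower bound for the Pitman efficiency with respect to the two-sided version of the competitor. This holds simultaneously for all levels and powers covered by Theorem \ref{eff}.

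\begin{table}[ht]
\centering
\caption{Lower bounds for $e_P/e_B$ for the statistic $M_{n,a}$}\label{t1}
\begin{tabular}{c|cccc}
$a$&0.5&1&2&5\\\hline
bound&0.989&0.995&0.997&0.999
\end{tabular}
\end{table}

\subsection{Efficiencies of classical tests}

For a simple continuous hypothesis, the Cram\'er--von Mises and Anderson--Darling statistics have eigenvalues $(\pi k)^{-2}$ and $(k(k+1))^{-1}$, respectively. The Watson statistic has double eigenvalues $(2\pi k)^{-2}$. Table \ref{t2} gives $\varrho$, rounded down, and compares \eqref{cv} with the known asymptotic critical values.

\begin{table}[ht]
\centering
\caption{The factor $\varrho$ and the $5\%$ critical values}\label{t2}
\begin{tabular}{l|cccc}
&$\varrho$&lower bound&$c_{0.05}$&upper bound\\\hline
Cram\'er--von Mises&0.961&0.411&0.461&0.467\\
Anderson--Darling&0.928&2.252&2.492&2.530\\
Watson&0.679&0.170&0.187&0.190
\end{tabular}
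\end{table}

Theorem \ref{eff} also gives, for these omnibus tests, counterparts of the Hodges--Lehmann bound $0.864$ for the Wilcoxon test \cite{hl}.

\begin{corollary}
Let $F$ have a density $f$ with finite variance $\sigma^2$ and finite Fisher information for location. Consider testing $F$ against $F(\cdot-\theta)$, and take the two-sided $t$-test as the reference. For all $\alpha\le0.05$ and $\beta\ge0.5001$, the Cram\'er--von Mises test has $e_P>0.72$, and the Anderson--Darling test has $e_P>0.829$.
\end{corollary}

\begin{proof}
Here $I=\sigma^{-2}$. For the Cram\'er--von Mises test, $\|m\|^2=\int f^3$ and $\|\Sigma\|_2^2=1/90$. Arguing as in \cite{hl}, assume that $f$ has mean $0$ and variance $1/4$, like $f_0(x)=\frac2\pi(1-x^2)_+^{1/2}$. Then $\int f_0^2f\ge\int f_0^3=3/\pi^2$. Since $f^3\ge3f_0^2f-2f_0^3$, we get $\int f^3\ge3/\pi^2$. Hence $\varrho\,e_B\ge3\sqrt{90}/(4\pi^2)>0.72$.

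For the Anderson--Darling test, $\|m\|^2=\int f^3/(F(1-F))$ and $\|\Sigma\|_2^2=\pi^2/3-3$. By H\"older's inequality,
\[
\Big(\int_0^1(t(1-t))^{1/3}dt\Big)^3\le\|m\|^2\Big(\int F(1-F)\,dx\Big)^2 .
\]
The left side exceeds $0.1488$, and $\int F(1-F)\,dx=\operatorname{Cov}(X,2F(X))\le\sigma/\sqrt3$. Hence $\varrho\,e_B>0.4464/\sqrt{\pi^2/3-3}>0.829$. In both cases the claim follows from \eqref{effb}.
\end{proof}

\section{Conclusion}

For levels up to $0.05$, the $L^2$-type test with one degree of freedom has the largest standardized critical value. It also has the smallest limiting power for a given $\|m\|^2/\|\Sigma\|_2$, once that power is at least $0.5001$. In this range, the local approximate Bahadur efficiency multiplied by $\lambda_1/\|\Sigma\|_2$ is a sharp lower bound for the Pitman efficiency with respect to two-sided tests. The inequalities are exact in the Gaussian limit, and we make no claim about the error of that approximation in finite samples. We do not know the largest level for which the lower bound in \eqref{effb} holds with the exact critical value $c_\alpha$.

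\end{document}
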